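\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{axiom}{\sc Axiom}
\newtheorem{defn}{\sc Definition}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{cor}{\sc Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\operatorname{top}}

\title{\bf Bayesian Persuasion Revealed by\\ Choice Frequencies Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can Bayesian persuasion be refuted by an analyst who sees only how often each action is chosen from each menu, and observes neither the states, the prior, nor the receivers' preferences? If the sender's payoff may depend on the state, every full-support dataset is the unique optimal outcome of some persuasion problem. If his payoff is state-independent and has no ties, the theory has sharp implications, which I characterize up to the boundary of the set of rationalizable datasets. For a heterogeneous audience, one linear axiom does so for arbitrary menus. For a single receiver, I give a combinatorial axiom for senders who promote one action per observation, which covers binary menus. When all binary menus are observed, the two axioms become the triangle inequality and the ultrametric inequality along the sender's ranking.
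\end{abstract}

\section{Introduction}

Bayesian persuasion (Kamenica and Gentzkow, 2011) offers a reason why choices look random: someone is designing the information on which they rest. Mensch (2025) shows how to test this explanation. His analyst must observe the realized state, know the prior, know the utility of the decision maker (DM), and see many choices by DMs who share that utility. He identifies these four requirements as a main obstacle to taking the test outside the laboratory. He also asks whether one can test how information was generated without seeing the joint distribution of actions and states.

In this paper, I ask what is left of the theory when all four requirements are dropped. The analyst sees only the frequency with which each action is chosen from each of finitely many menus, as in the classical theory of stochastic choice. The state space itself is unknown. The hypothesis is that one unobserved environment underlies all the menus, and that in each menu a sender chooses the signal that is best for him.

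My first result is that, without a restriction on the sender, nothing is left. Every dataset in which all available actions are sometimes chosen is the unique optimal outcome of a persuasion problem with a single DM (Theorem \ref{anything}).

The main results show that this changes when the sender has \emph{transparent motives}, meaning that he cares about the action and not the state. Suppose that he is never indifferent between actions, and that he faces an audience of DMs with different preferences. The implications of the theory are then captured by one axiom, ``No Improving Signal Transfers'' (NIST). Choices in one menu reveal something about how the audience ranks the actions after seeing that menu's signal. The axiom says that reusing the signal in other menus must not guarantee the sender more than he actually gets there. For each sender utility, the datasets that satisfy NIST form a full-dimensional polytope. Every rationalizable dataset lies in it, and every interior point is exactly rationalizable (Theorem \ref{main}).

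With a single DM the theory says more. I consider senders who promote one action in each observation, as an advertiser or a prosecutor does. A second axiom, ``No Weak Covers'' (NWC), characterizes the closure of the set of rationalizable success rates. It gives an exact rationalization whenever the rates are distinct and lie strictly between zero and one, and it can be checked in polynomial time (Theorem \ref{single}). For a single DM and a general state-independent payoff, I do not give an axiomatization. I show that testing that case is NP-hard (Proposition \ref{hard}).

The results are simplest when all binary menus are observed. Let the sender prefer $a$ to $b$ to $c$, and let $q_{ab}$ be the frequency with which $a$ is chosen over $b$. Up to the boundary, the complete implications are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Hypothesis & Implication\\
\hline
State-dependent sender & none\\
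Transparent motives, heterogeneous audience & $q_{ac}\le q_{ab}+q_{bc}$\\
Transparent motives, single DM & $q_{ac}\le\max\{q_{ab},q_{bc}\}$\\
\hline
\end{tabular}
\end{center}
The last two conditions can reject the theory even if the sender's strict ranking is unknown. The fraction of datasets that pass either one, for any ranking, tends to zero as the number of actions grows.

\section{Related Literature}

The closest work is Mensch (2025), who characterizes persuasion from state-dependent stochastic choice data and a known receiver utility, with and without transparent motives. Jakobsen (2021, 2024) and Higashi, Ozbek, and Takeoka (2025) give decision-theoretic foundations for persuasion using rich domains of preferences or choices. Here the actions are unstructured labels and the state space is part of what must be constructed.

Rehbeck (2023) and Doval, Eilat, Liu, and Zhou (2024) work with marginal distributions of actions. They ask whether choices are best responses to \emph{some} information. The latter paper notes that this question is trivial once the prior and the utility are both free. The restrictions below therefore come from the optimality of the information, which those papers do not test.

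The data are those of random utility theory (Block and Marschak, 1960; Falmagne, 1978). NIST is a relative of the axiom of McFadden and Richter (1990) and is dual to a linear system in the same way. The work in Theorem \ref{main} lies in turning a solution of that system into a persuasion problem in which no other signal does better.

Several ingredients have precedents. Lemma \ref{span} is the known fact that random utility with signed weights fits any data (Dogan and Yildiz, 2023). The procedure in Lemma \ref{greedy} is an enumeration of the kind used by de Clippel and Rozen (2021). In a binary menu, the largest probability of persuading a single DM is a buffered probability of exceedance, and the necessity of the ultrametric inequality is a form of the quasiconvexity of that quantity (Mafusalov and Uryasev, 2018). Written for the complementary frequencies, the inequality is that of moderate stochastic transitivity (see He and Natenzon, 2024). Here it applies along the sender's ranking, whether or not the frequencies exceed one half.

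\section{Preliminaries}

There is a finite set $X$ of $n$ actions and a collection $\A$ of $m\ge2$ menus, each a subset of $X$ with at least two elements.

\begin{defn}
A \emph{dataset} is a family $\sigma=(\sigma_A)_{A\in\A}$ with $\sigma_A\in\Delta(A)$. It has \emph{full support} if $\sigma_A(a)>0$ for all $a\in A\in\A$.
\end{defn}

An \emph{environment} consists of a finite state space $\Omega$, a full-support common prior $p_0$, a finite set $\Theta$ of DM types with distribution $\tau$, and utilities $v_\theta:X\times\Omega\to\R$. Types are independent of the state. There is a \emph{single DM} if $|\Theta|=1$, and then I drop $\theta$. The sender has utility $u:X\times\Omega\to\R$. He knows the environment and the menu, but not the type, and commits to a signal that all types observe. Ties are broken in his favor.

For $x\in\R^\Omega_+$, write $|x|=\sum_\omega x(\omega)$ and $v_\theta(a,x)=\sum_\omega v_\theta(a,\omega)x(\omega)$, and define $u(a,x)$ likewise. Messages that lead every type to the same action as each other can be merged. A \emph{strategy} in menu $A$ is therefore a family of vectors $x_\alpha\in\R_+^\Omega$, one for each $\alpha:\Theta\to A$, such that
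\begin{equation}\label{obey}
\sum_\alpha x_\alpha=p_0,\qquad v_\theta(\alpha(\theta),x_\alpha)\ge v_\theta(b,x_\alpha)\quad\forall\,\alpha,\ \theta,\ b\in A.
\end{equation}
Here $x_\alpha(\omega)$ is the joint probability of state $\omega$ and a message after which each type $\theta$ chooses $\alpha(\theta)$. The sender's payoff is $\sum_{\alpha,\theta}\tau(\theta)u(\alpha(\theta),x_\alpha)$. The \emph{outcome} of the strategy is the distribution that gives action $a$ probability $\sum_\alpha|x_\alpha|\,\tau\{\theta:\alpha(\theta)=a\}$.

\begin{defn}
A dataset is \emph{rationalized} by a sender and an environment if each $\sigma_A$ is the outcome of an optimal strategy in $A$. It is \emph{nontrivially} rationalized if, in addition, the sender does strictly better in every menu than he would by giving no information.
\end{defn}

The sender has \emph{transparent motives} (Lipnowski and Ravid, 2020) if $u(a,\omega)=u(a)$. His payoff from outcome $\rho$ is then $u\cdot\rho=\sum_a u(a)\rho(a)$. He has \emph{no ties} if $u:X\to\R$ is injective. Some such condition is needed, since a completely indifferent sender rationalizes anything.

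A \emph{ranking} $\succ$ is a linear order on $X$. Let $\tp_\succ(A)$ be its highest element in $A$, and let $r_\succ(a)\in\{1,\dots,n\}$ be the position of $a$, with $n$ the highest. A distribution $\nu$ over rankings generates the choice probabilities $\rho^\nu_A(a)=\nu\{\succ:\tp_\succ(A)=a\}$.

\section{Illustrative Example}

\noindent\textbf{Example 1:} A retailer earns the most on $a$, less on $b$, and the least on $c$. When it offers $\{a,b\}$, it sells $a$ to $30\%$ of its customers. When it offers $\{b,c\}$, it sells $b$ to $40\%$. How often can it sell $a$ from $\{a,c\}$, if it designs product information optimally?

Suppose first that customers have the same preferences. Merge all the messages that sell $a$ from $\{a,c\}$ into one message, which is sent with probability $q_{ac}$. After this message, $a$ is at least as good as $c$. So either $a$ is at least as good as $b$, or $b$ is at least as good as $c$. The retailer could send the very same message in the corresponding menu. Since it did not do better there than $30\%$ or $40\%$, we must have $q_{ac}\le0.4$.

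Now let customers differ. Among those who buy $a$ from $\{a,c\}$, some may put $a$ above $b$ and the others $b$ above $c$. The first group is at most $30\%$ of all customers and the second at most $40\%$, so $q_{ac}\le 0.7$.

Thus $q_{ac}=0.6$ rules out optimal persuasion of identical customers, and $q_{ac}=0.8$ rules out optimal persuasion altogether. Neither conclusion uses any knowledge of what the customers are uncertain about. The theorems below show that arguments of these two kinds exhaust the respective theories, up to the boundary.

\section{State-Dependent Motives}

The argument in Example 1 reads the sender's payoff off the choice frequencies. This is impossible when his payoff depends on the state, and no other argument takes its place.

\begin{theorem}\label{anything}
Every full-support dataset is nontrivially rationalized by a single DM and a sender with state-dependent utility. The sender's optimal strategy can be taken to be unique in every menu.
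\end{theorem}

The proof begins with the multipliers on the constraints (\ref{obey}). They are chosen so that ordinary states are divided among the actions in the required proportions. It then adds rare states with high stakes. These hardly affect the frequencies, but they can be tuned so that exactly the intended constraints bind, in all menus at once.

Because the optimum is unique, the conclusion does not rest on indifference of the sender. Any test of persuasion from full-support frequencies must therefore maintain some further assumption.

\section{Transparent Motives}

Fix a sender with transparent motives and no ties.

\subsection{Axiomatization}

Suppose the sender takes the signal he uses in menu $B$ and sends it in a random menu, equal to $A$ with probability $\beta_A$. A DM who would have chosen $b$ from $B$ then acts according to some ranking with $b$ at the top of $B$. The analyst does not know which one, but can compute the ranking that is worst for the sender. This bounds his payoff from below.

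\begin{axiom}[No Improving Signal Transfers (NIST)]
For every $B\in\A$ and $\beta\in\Delta(\A\setminus\{B\})$,
\begin{equation}\label{nist}
\sum_{b\in B}\sigma_B(b)\min_{\succ:\,\tp_\succ(B)=b}\ \sum_A\beta_A\,u(\tp_\succ(A))\ \le\ \sum_A\beta_A\,u\cdot\sigma_A .
\end{equation}
\end{axiom}

I say that NIST holds \emph{strictly} if (\ref{nist}) is always strict. For given $u$, the axiom amounts to a finite linear system.

\begin{lemma}\label{minimax}
NIST holds if and only if, for each $B\in\A$, there is a distribution $\nu_B$ over rankings such that
\begin{equation}\label{primal}
\rho^{\nu_B}_B=\sigma_B,\qquad u\cdot\rho^{\nu_B}_A\le u\cdot\sigma_A\quad\forall A\ne B.
\end{equation}
It holds strictly if and only if these inequalities can all be made strict.
\end{lemma}

In words, the data look as if the sender had a collection of random utility models and picked his favorite for each menu.

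\subsection{Main Theorem}

\begin{theorem}\label{main}
Let the sender $u$ have transparent motives and no ties, and allow any finite set of DM types.
\begin{enumerate}
\item[(i)] Every dataset that is rationalized by $u$ in some environment satisfies NIST.
\item[(ii)] Every full-support dataset that satisfies NIST strictly is nontrivially rationalized by $u$ in some environment.
\item[(iii)] The datasets satisfying NIST form a full-dimensional polytope in $\prod_{A}\Delta(A)$, and all its interior points satisfy the hypothesis of (ii). Hence this polytope is the closure of the set of datasets rationalizable by $u$.
\end{enumerate}
\end{theorem}

The difficulty is in (ii). It is easy to build an environment in which the sender can induce each $\nu_B$: let one state make the audience's rankings follow $\nu_B$. But a Bayesian persuader can induce every belief in between as well. Averaging utilities across states creates new rankings, which he might like better than any of the $\nu_B$.

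The construction prevents this by making the types disagree about which state matters most. Each type's stake in each of these states is an independent random power of a large number. At \emph{every} belief, almost every type then finds that one state outweighs all the others. Mixing beliefs can therefore do little more than mix the $\nu_B$. This gives an approximate rationalization, and a fixed-point argument makes it exact.

\medskip
\noindent\textbf{Remark 1:} If $u$ is unknown, the analyst asks whether (\ref{primal}) is solvable for some $u$ without ties. Otherwise, the set of $u$ for which it is solvable contains the identified set, and for full-support data every $u$ that passes strictly belongs to the identified set.

\section{A Single Decision Maker}

I now return to a single DM, as in Kamenica and Gentzkow (2011), and consider senders who promote one action at a time.

\subsection{Axiomatization}

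A \emph{campaign} is a triple $(A_i,a_i,q_i)$, consisting of a menu, a target $a_i\in A_i$, and the frequency $q_i$ with which the target is chosen. The sender's payoff in campaign $i$ is $1$ if $a_i$ is chosen and $0$ otherwise. The analyst observes $m$ campaigns, possibly run by different senders. They are rationalized by $(\Omega,p_0,v)$ if each $q_i$ is the optimal success rate, that is, if $q_i$ equals
\begin{equation}\label{Q}
Q_i=\max\{|x|:\ 0\le x\le p_0,\ v(a_i,x)\ge v(b,x)\ \ \forall b\in A_i\}.
\end{equation}
When $0<Q_i<1$, the target is not optimal at the prior, so the sender strictly benefits from persuasion.

For a nonempty set $I$ of campaigns, let $T(I)=\{a_i:i\in I\}$ be its targets, and let $R(I)=\bigcup_{i\in I}A_i\setminus T(I)$ be its remaining actions.

\begin{defn}
The set $I$ is \emph{closed} if $R(I)=\emptyset$. It \emph{covers} campaign $j$ if $a_j\in T(I)$ and $R(I)\subseteq A_j$.
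\end{defn}

If $I$ is closed, some campaign in $I$ succeeds at every belief. If $I$ covers $j$, some campaign in $I$ succeeds at every belief at which $j$ does.

\begin{axiom}[No Weak Covers (NWC)]
If $I$ is closed, then $\max_{i\in I}q_i=1$. If $I$ covers $j$, then $\max_{i\in I}q_i\ge q_j$.
\end{axiom}

With $|I|=1$, the axiom says that adding rivals cannot help a target. With $I$ consisting of $a$ against $b$ and $b$ against $c$, it gives the first bound in Example 1.

\subsection{Testing for persuasion of a single DM}

\begin{theorem}\label{single}
Fix the menus and targets of $m$ campaigns, and let there be a single DM.
\begin{enumerate}
\item[(i)] Rationalizable success rates satisfy NWC.
\item[(ii)] If $q_1,\dots,q_m$ are distinct, lie in $(0,1)$, and satisfy NWC, then they are rationalized by an environment with $m+1$ states.
\item[(iii)] The set of $q\in[0,1]^m$ satisfying NWC is the closure of the set of rationalizable success rates.
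\end{enumerate}
NWC can be checked in time polynomial in $m$ and $n$.
\end{theorem}

The construction has one state for each campaign, and one more. The states are ordered by success rate, and their stakes increase very quickly. The sender in campaign $j$ can pool state $j$ with all earlier states, because state $j$ outweighs them. NWC allows the DM's ranking in every later state to be chosen against his target, so that he can add almost nothing to this pool.

\medskip
\noindent\textbf{Remark 2:} The requirement of distinct rates in (ii) cannot simply be dropped. The rates $q_{bc}<q_{ac}=q_{ab}<1$ satisfy NWC. But at the message that sells $a$ against $c$, the DM must strictly prefer $c$ to $b$, and hence $a$ to $b$. That message could be sent slightly more often in $\{a,b\}$, so that $q_{ab}>q_{ac}$.

\section{Discussion and Extensions}

\subsection{Binary menus}

In a binary menu, a sender with transparent motives and no ties runs a campaign for the action he prefers. Both characterizations then apply, and only his ranking matters. Write $a>b$ if $u(a)>u(b)$, and let $q_{ab}=\sigma_{\{a,b\}}(a)$.

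\begin{cor}\label{binary}
Let $\A$ consist of all binary menus, and let $u$ be state-independent with no ties. The closure of the set of datasets rationalizable by $u$ is described by
\begin{align}
q_{ac}&\le q_{ab}+q_{bc}&&\forall\, a>b>c,\quad\text{if any set of types is allowed};\label{tri}\\
q_{ac}&\le\max\{q_{ab},q_{bc}\}&&\forall\, a>b>c,\quad\text{if there is a single DM}.\label{ultra}
\end{align}
The fraction of datasets, by volume, that satisfy (\ref{tri}) for at least one ranking of the sender is at most $n!\,(5/6)^{\lfloor n/3\rfloor^2}$. For (\ref{ultra}) it is at most $n!\,(2/3)^{\lfloor n/3\rfloor^2}$.
\end{cor}

The next example is rejected for every strict ranking of the sender and every audience.

\medskip
\noindent\textbf{Example 2:} Let $X$ be the integers modulo $11$. Draw an arrow $a\to b$ if $b-a$ is one of the nonzero squares $1,3,4,5,9$, and in that case let $a$ be chosen over $b$ with probability $0.9$. Each of the $55$ pairs carries one arrow. The arrow $0\to1$ lies in exactly three directed triangles, whose third vertices are $2$, $6$, and $10$. The maps $z\mapsto kz+l$, with $k$ a nonzero square, carry this arrow to every other, so each arrow lies in three directed triangles. There are thus $55$ such triangles.

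Given the sender's ranking, call an arrow backward if he prefers its head to its tail. A directed triangle has one or two backward arrows. If it has two, then (\ref{tri}) reads $0.9\le0.1+0.1$, which is false. So each triangle must have exactly one, and three times the number of backward arrows must equal $55$. This is impossible. $\square$

\subsection{Comparison with random utility}

Data from a random utility model satisfy NIST for every $u$, since the same $\nu$ solves (\ref{primal}) for all $B$. The converse fails. The frequencies $q_{ab}=0.9$, $q_{bc}=0.8$, $q_{ac}=0.1$ arise from optimal persuasion of a single DM, by Theorem \ref{single}. Yet $q_{ab}+q_{bc}+q_{ca}>2$, which no distribution over rankings allows. Conversely, $q_{ab}=0.3$, $q_{bc}=0.4$, $q_{ac}=0.6$ are consistent with random utility, but violate (\ref{ultra}) for a sender who ranks $a>b>c$.

\subsection{Restricted signals}

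The proof that NIST is necessary uses only that a signal available in one menu is available in the others. It therefore applies to a sender who is confined to any fixed family of signals, such as coarse ratings. By Theorem \ref{main}(iii), the data of such a sender are a limit of data from an unrestricted sender with the same $u$. With a heterogeneous audience and transparent motives, frequencies can reveal a failure to optimize, but they cannot robustly reveal a restriction on the available signals.

\subsection{General payoffs with a single DM}

Suppose there is a single DM, menus are arbitrary, and the sender values several actions differently. NIST remains necessary. However, there is no efficient exact test unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{hard}
Given a dataset with rational entries and a state-independent integer-valued $u$ without ties, it is NP-hard to decide whether $u$ rationalizes the dataset with a single DM.
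\end{proposition}

\section{Conclusion}

Bayesian persuasion can be tested without observing states, priors, or receivers' preferences, provided the sender's motives are transparent. The tests rest on one observation: a signal used in one menu could have been used in another. The constructions show that, in the cases characterized here, this observation gives all the implications of the theory up to the boundary.

The constructions rely on stakes that differ greatly across states, and an analyst who is willing to bound those stakes may obtain stronger tests. Characterizing them is an open question. So is the intermediate case in which the states are unobserved but the DM's utility and prior are known.

\appendix
\section*{Appendix: Proofs}

\section{Proofs from Section 5}

\begin{lemma}\label{span}
Let $(z_{A,a})_{a\in A\in\A}$ be real numbers such that $\sum_{a\in A}z_{A,a}$ does not depend on $A$. Then there are real numbers $y_\succ$ such that $\sum_{\succ:\,\tp_\succ(A)=a}y_\succ=z_{A,a}$ for all $a\in A\in\A$.
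\end{lemma}

\begin{proof}
Extend $z$ to all nonempty subsets of $X$, keeping the common sum. Let $e_{A,a}$ be the coordinate vectors, let $\chi_\succ=\sum_A e_{A,\tp_\succ(A)}$, and let $V$ be the span of the $\chi_\succ$. Take distinct $a,b\in B$. Let $\succ$ list $X\setminus B$ first, then $a$, then $b$, then the rest, and let $\succ'$ swap $a$ and $b$. Then
\[
\chi_\succ-\chi_{\succ'}=\sum_{A:\ \{a,b\}\subseteq A\subseteq B}(e_{A,a}-e_{A,b}).
\]
By induction on $|B|$, every $e_{B,a}-e_{B,b}$ is in $V$. These vectors and any one $\chi_\succ$ span all families with a common sum.
\end{proof}

\subsection{Proof of Theorem \ref{anything}}

Label the actions $1,\dots,n$, and let $d_A=\min A$. I construct multipliers $\mu_{A,a}\ge0$ and an environment such that, in every state, the score
\[
S_A(a,\omega)=u(a,\omega)+\mu_{A,a}\,[v(a,\omega)-v(d_A,\omega)]
\]
has a unique maximizer over $a\in A$. Let $x^A_a$ be the restriction of $p_0$ to the states where that maximizer is $a$.

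\emph{Step 1: ordinary states.} Fix $0<\varepsilon<\min_{A,a}\sigma_A(a)$, and define the full-support distributions $\sigma'_A(a)=(\sigma_A(a)-\varepsilon/|A|)/(1-\varepsilon)$. List $A$ as $a_1>\dots>a_k=d_A$ in order of labels, and set $F_{A,j}=\sum_{i\le j}\sigma'_A(a_i)$, with $F_{A,0}=0$. The numbers $F_{A,j}$, over all menus, cut $[0,1]$ into finitely many intervals. The midpoint $t$ of each interval is a state, with probability $1-\varepsilon$ times the length of the interval. In this state, $u(a,t)=a$ and $v(a,t)=-at$.

For menu $A$, put $\kappa_k=0$ and $\kappa_j=\kappa_{j+1}+(a_j-a_{j+1})/F_{A,j}$ for $j<k$. Set $\mu_{A,a_j}=\kappa_j/(a_j-d_A)$ for $j<k$, and $\mu_{A,d_A}=0$. Then $S_A(a_j,t)=a_j-\kappa_jt$, so
\[
S_A(a_j,t)-S_A(a_{j+1},t)=(a_j-a_{j+1})(1-t/F_{A,j}).
\]
Hence $a_j$ is the unique maximizer when $F_{A,j-1}<t<F_{A,j}$. The ordinary states assigned to $a$ have total probability $(1-\varepsilon)\sigma'_A(a)$. Let $Y_{A,a}\in\R^X$ be the sum of $p_0(t)v(\cdot,t)$ over these states. The sum $\sum_{a\in A}Y_{A,a}$ does not depend on $A$.

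\emph{Step 2: rare states.} Let $\mathbf 1_a\in\R^X$ be the indicator of $a$, and let $\bar W(b)=-nb$. Define
\[
W_{A,a}=\mathbf 1_a+\mathbf 1_{d_A}\quad(a\ne d_A),\qquad W_{A,d_A}=\bar W-\sum_{a\in A\setminus\{d_A\}}W_{A,a}.
\]
Then $\sum_{a\in A}W_{A,a}=\bar W$ for every $A$. Applying Lemma \ref{span} to each coordinate gives vectors $y_\succ\in\R^X$ with
\[
\sum_{\succ:\,\tp_\succ(A)=a}y_\succ=W_{A,a}-Y_{A,a}.
\]
Add one state for each ranking $\succ$, with probability $\varepsilon/n!$, and set $v(\cdot,\succ)=y_\succ\,n!/\varepsilon$. Set $u(a,\succ)=M r_\succ(a)$, with $M$ so large that $\tp_\succ(A)$ is the unique maximizer of $S_A(\cdot,\succ)$ for every $A$ and $\succ$. Since a fraction $1/|A|$ of the rankings have $a$ at the top of $A$, we obtain
\[
|x^A_a|=\sigma_A(a),\qquad v(b,x_a^A)=W_{A,a}(b).
\]

\emph{Step 3: optimality.} When $a\ne d_A$ is recommended, the DM is indifferent between $a$ and $d_A$ and strictly prefers them to all other actions. When $d_A$ is recommended, her gain from choosing it over $b\in A\setminus\{d_A\}$ is $n(b-d_A)-|A|+2>0$. So $x^A$ satisfies (\ref{obey}). For any strategy $x$ in menu $A$,
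\[
\sum_au(a,x_a)\le\sum_{a,\omega}S_A(a,\omega)x_a(\omega)\le\sum_\omega p_0(\omega)\max_{a\in A}S_A(a,\omega)=\sum_au(a,x^A_a).
\]
The first inequality follows from (\ref{obey}), and the equality from the indifferences just noted. The second inequality is strict unless $x=x^A$. Thus $x^A$ is the unique optimum. Without information the DM chooses $d_A$ for sure, which is a different strategy and hence strictly worse. $\square$

\section{Proofs from Section 6}

Normalize $u$ to take values in $[0,1]$. Let $\|\cdot\|$ denote total variation distance, so that $|u\cdot\rho-u\cdot\rho'|\le\|\rho-\rho'\|$. Let $\succ_0$ be the reverse of the sender's ranking, with his worst action at the top.

\subsection{Proof of Lemma \ref{minimax}}

Fix $B$. The function $\sum_A\beta_A(u\cdot\rho^\nu_A-u\cdot\sigma_A)$ is bilinear in $\beta\in\Delta(\A\setminus\{B\})$ and $\nu$, where $\nu$ ranges over the polytope $\{\nu:\rho^\nu_B=\sigma_B\}$. Its minimum over $\nu$ is the left side of (\ref{nist}) minus the right side. Its maximum over $\beta$ is $\max_{A\neq B}(u\cdot\rho_A^\nu-u\cdot\sigma_A)$. Both claims follow from the minimax theorem. $\square$

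\subsection{Proof of Theorem \ref{main}: Necessity}

Let $(x_\alpha)$ be an optimal strategy in $B$ with outcome $\sigma_B$. For each $\alpha$ and $\theta$, choose a ranking $\succ_{\alpha,\theta}$ that orders actions by $v_\theta(\cdot,x_\alpha)$ and breaks ties in favor of $\alpha(\theta)$. By (\ref{obey}), its top element in $B$ is $\alpha(\theta)$. Let $\nu_B$ be the distribution of $\succ_{\alpha,\theta}$ when $(\alpha,\theta)$ has probability $|x_\alpha|\tau(\theta)$. Then $\rho_B^{\nu_B}=\sigma_B$.

In another menu $A$, the sender can send the same messages and have type $\theta$ choose $\tp_{\succ_{\alpha,\theta}}(A)$, which is a best response. The outcome is $\rho_A^{\nu_B}$. Optimality of $\sigma_A$ gives (\ref{primal}). $\square$

\subsection{Proof of Theorem \ref{main}: Sufficiency}

\emph{Step 1: perturbing the data.} Take $\nu_B$ satisfying (\ref{primal}) strictly. For a dataset $s$, define
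\[
\nu_B^s(\succ)=\nu_B(\succ)\,\frac{s_B(\tp_\succ(B))}{\sigma_B(\tp_\succ(B))},
\]
and let $\nu_0^s$ be the point mass on $\succ_0$. Write $\rho^{k,s}_A$ for the choice probabilities in $A$ under $\nu_k^s$, where $k\in\{0\}\cup\A$. Then $\rho^{A,s}_A=s_A$. Also $u\cdot\rho_A^{0,s}=\min_{a\in A} u(a)<u\cdot\sigma_A$, by full support and the absence of ties.

By continuity, there are $\gamma\in(0,1)$ and $0<\delta<\min_{A,a}\sigma_A(a)$ such that, on the compact convex set $D=\{s:\|s_A-\sigma_A\|\le\delta\ \forall A\}$,
\begin{equation}\label{gap}
u\cdot\rho_A^{k,s}\le u\cdot s_A-\gamma\qquad\forall A\in\A,\ k\ne A.
\end{equation}
Put $\eta=\gamma\delta/3$. Choose an integer $L\ge(m+1)^2/\eta$ and a number $K$ with $\sqrt K>\max\{mn,(m+1)/\eta\}$.

\emph{Step 2: the environment for $s\in D$.} The states are $0$, $*$, and one state for each menu $B\in\A$. State $0$ has probability $1-\eta$, and each of the other $m+1$ states has probability $\eta/(m+1)$. A type is a list $\theta=(\succ_B,z_B)_{B\in\A}$. Its $2m$ coordinates are independent, with $\succ_B$ distributed as $\nu_B^s$ and $z_B$ uniform on $\{1,\dots,L\}$. Utilities are
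\[
v_\theta(a,0)=r_{\succ_0}(a),\qquad v_\theta(a,*)=K^{L+1}r_{\succ_0}(a),\qquad v_\theta(a,B)=K^{z_B}r_{\succ_B}(a).
\]
The set of types and their utilities do not depend on $s$. Only $\tau$ does, and it does so continuously.

\emph{Step 3: every outcome is almost a mixture.} At a belief $p$,
\[
v_\theta(\cdot,p)=\sum_{k\in\{0\}\cup\A}y_k\,r_{\succ_k},\qquad y_0=p(0)+K^{L+1}p(*),\quad y_B=p(B)K^{z_B}.
\]
Call $k$ \emph{decisive} if $y_k\ge\sqrt K\,y_l$ for all $l\ne k$. In that case $y_k>0$, and the type strictly orders the actions by $\succ_k$: if $a\succ_k b$, the utility difference is at least $y_k(1-mn/\sqrt K)>0$.

If no index is decisive, then two of the $y_k$ are positive and have a ratio in the open interval $(K^{-1/2},K^{1/2})$. Any pair of indices includes a menu $B$. Given the other exponents, at most one value of $z_B$ puts the ratio for that pair in this interval. So the probability that no index is decisive is at most $(m+1)^2/L\le\eta$.

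Let $h$ be the index of the largest $y_k$, with ties broken by a fixed rule. It depends only on the exponents, so it is independent of the rankings. Outside a set of types of probability $\eta$, the only best response in $A$ is $\tp_{\succ_h}(A)$. The distribution of choices at $p$ is therefore within $\eta$ of $\sum_k\Pr(h=k)\rho_A^{k,s}$. Averaging over messages, for the outcome $\rho$ of any strategy in $A$ there is a probability vector $\lambda$ with
\begin{equation}\label{mix}
\Big\|\rho-\sum_k\lambda_k\rho_A^{k,s}\Big\|\le\eta .
\end{equation}
By (\ref{gap}), $u\cdot\rho\le u\cdot s_A-\gamma(1-\lambda_A)+\eta$.

\emph{Step 4: optimal outcomes are close to $s_A$.} Consider the signal that reveals whether the state is in $\{0,A\}$. With probability at least $1-\eta$ it is. In that case $y_A/y_0\ge K\eta/(m+1)>\sqrt K$, and all other $y_k$ are zero. So $A$ is decisive for every type, and choices are distributed as $s_A$. This signal earns at least $u\cdot s_A-\eta$.

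An optimal outcome $\rho$ must therefore have $\gamma(1-\lambda_A)\le2\eta$. By (\ref{mix}),
\begin{equation}\label{close}
\|\rho-s_A\|\le\eta+2\eta/\gamma\le\delta .
\end{equation}

\emph{Step 5: exact fit.} Let $\Phi(s)$ be the set of datasets whose $A$-component, for each $A$, is an optimal outcome in the environment for $s$. The strategies in each menu form a polytope that does not depend on $s$. Outcomes and payoffs are linear in the strategy, with coefficients continuous in $s$. So $\Phi$ has nonempty convex values and a closed graph.

By (\ref{close}) and $\delta<\min_{A,a}\sigma_A(a)$, the correspondence $s\mapsto\sigma+s-\Phi(s)$ maps $D$ into $D$. By Kakutani's theorem it has a fixed point $s$, and there $\sigma\in\Phi(s)$.

Finally, at the prior we have $y_0\ge Ky_B$ for all $B$ and all types, so index $0$ is decisive. Giving no information yields $\min_{a\in A}u(a)<u\cdot\sigma_A$. The rationalization is thus nontrivial. $\square$

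\subsection{Proof of Theorem \ref{main}(iii)}

The system (\ref{primal}) is jointly linear in $\sigma$ and $(\nu_B)$. The datasets satisfying NIST are therefore the projection of a polytope, and so form a polytope $N$.

It suffices to find one full-support dataset $\sigma^*$ that satisfies NIST strictly. Indeed, these two properties persist near $\sigma^*$, so $N$ is full-dimensional. Every interior point of $N$ is a mixture of $\sigma^*$, with positive weight, and another point of $N$. It inherits both properties, because (\ref{nist}) is linear in $\sigma$. The closure statement then follows from (i) and (ii).

Let $w_B$ be the sender's worst action in $B$. Let $h_B\ge1$ be the number of actions in $X$ that he prefers to $w_B$, and let $g_B=\sum_{a\in B}[u(a)-u(w_B)]>0$. For small $\zeta>0$, put $\varepsilon_B=\zeta^{h_B}/\sqrt{g_B}$. For each $a\in B\setminus\{w_B\}$, let $\nu_B$ give probability $\varepsilon_B$ to the ranking obtained from $\succ_0$ by moving $a$ to just above $w_B$. Give the remaining probability to $\succ_0$. Then $\sigma^*_B=\rho_B^{\nu_B}$ has full support.

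Let $G(A,B)=u\cdot\rho_A^{\nu_B}-u(w_A)$, so that $G(A,A)=\zeta^{h_A}\sqrt{g_A}$. By Lemma \ref{minimax}, it remains to show that $G(A,B)<G(A,A)$ for $B\ne A$.
\begin{itemize}
\item If $u(w_B)>u(w_A)$, no action is moved above $w_A$, so $G(A,B)=0$.
\item If $u(w_B)<u(w_A)$, then $h_B>h_A$, and $G(A,B)\le n\varepsilon_B<G(A,A)$ for small $\zeta$.
\item If $w_B=w_A=w$, then $G(A,B)=\zeta^{h_A}g/\sqrt{g_B}$, where $g=\sum_{a\in A\cap B}[u(a)-u(w)]$. We have $g\le g_A$ and $g\le g_B$. One of these is strict, since $A\ne B$ and $u$ has no ties. Hence $g<\sqrt{g_Ag_B}$, as required. $\square$
\end{itemize}

\section{Proofs from Section 7}

Say that a ranking \emph{defeats} campaign $i$ if $\tp_\succ(A_i)\ne a_i$.

\begin{lemma}\label{greedy}
If no nonempty subset of a set $J$ of campaigns is closed, then some ranking defeats every campaign in $J$. If, in addition, no nonempty subset of $J$ covers $j$, the ranking can be chosen with $\tp_\succ(A_j)=a_j$.
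\end{lemma}

\begin{proof}
Build the ranking from the top. When $Y$ is the set of actions not yet ranked, let $I=\{i\in J:A_i\subseteq Y\}$, and rank next an element of $Y\setminus T(I)$, where $T(\emptyset)=\emptyset$. Such an element exists: either $I$ is empty, or $R(I)$ is a nonempty subset of $Y\setminus T(I)$. Under this rule, no target $a_i$ with $i\in J$ is ranked while all of $A_i$ is unranked. So every campaign in $J$ is defeated.

For the second claim, refine the rule while $a_j$ is unranked. If $a_j\notin T(I)$, rank $a_j$ next. Otherwise, since $I$ does not cover $j$, there is an element of $R(I)\setminus A_j$; rank it next. Then $a_j$ is the first element of $A_j$ to be ranked.
\end{proof}

\subsection{Proof of Theorem \ref{single}: Necessity}

Let $I$ be closed. An action that is best at the prior in $\bigcup_{i\in I}A_i$ is the target of some $i\in I$, and then $Q_i=1$.

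Let $I$ cover $j$, and let $x$ attain $Q_j$ in (\ref{Q}). Under $v(\cdot,x)$, the action $a_j\in T(I)$ is at least as good as every element of $R(I)\subseteq A_j$. So the maximum of $v(\cdot,x)$ over $\bigcup_{i\in I}A_i$ is attained at some target $a_i$ with $i\in I$. Then $x$ is feasible in (\ref{Q}) for $i$, and $Q_i\ge Q_j$. $\square$

\subsection{Proof of Theorem \ref{single}: Sufficiency and closure}

Suppose NWC holds. Number the campaigns so that $q_1\le\dots\le q_m$, and put $q_{m+1}=1$. For $t=1,\dots,m+1$, let $J_t=\{i:q_i<q_t\}$. By NWC, no nonempty subset of $J_t$ is closed or, if $t\le m$, covers $t$. Lemma \ref{greedy} gives a ranking $\succ_t$ that defeats all of $J_t$ and, if $t\le m$, has $a_t$ at the top of $A_t$.

Let $w_t(a)=n^{r_{\succ_t}(a)}$ and $C=n^{n+1}$. For $w\in\R^X$, define
\[
\ell_j(w)=\sum_{b\in A_j\setminus\{a_j\}}[w(a_j)-w(b)].
\]
We always have $\ell_j(w_t)\le C$. If $j\in J_t$, some $b\in A_j$ has $w_t(b)\ge n\,w_t(a_j)$, and so
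\begin{equation}\label{ell}
\ell_j(w_t)\le(n-1)w_t(a_j)-n\,w_t(a_j)\le-1 .
\end{equation}

Fix $\delta\in(0,1)$ and let $K=C/\delta$. Take $\Omega=\{1,\dots,m+1\}$ and $v(a,t)=K^tw_t(a)$. Describe the prior by its cumulative sums $s_j=\sum_{t\le j}p_0(t)$, and suppose that $p_0(t)\ge\delta$ for all $t$. Write $Q_j(s)$ for the value in (\ref{Q}), and let $j^*$ be the last campaign with $q_{j^*}=q_j$. I claim that
\begin{equation}\label{sandwich}
Q_j(s)\ge s_j,\qquad\text{and}\qquad Q_j(s)\le s_{j^*}+\delta\ \text{ if }q_j<1 .
\end{equation}

For the lower bound, let $x$ be the restriction of $p_0$ to $\{1,\dots,j\}$. For every $b\in A_j\setminus\{a_j\}$,
\[
v(a_j,x)-v(b,x)\ge\delta K^j-K^{j-1}n^n>0,
\]
so $x$ is feasible. For the upper bound, take any feasible $x$ and add up its constraints. Since $j\in J_t$ for all $t>j^*$, (\ref{ell}) gives
\[
0\le\sum_tx(t)K^t\ell_j(w_t)\le CK^{j^*}-K^{j^*+1}\sum_{t>j^*}x(t).
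\]
Hence $\sum_{t>j^*}x(t)\le\delta$, which proves (\ref{sandwich}).

For (ii), let $2\delta$ be the smallest gap in the sequence $0<q_1<\dots<q_m<1$, and let $D=\prod_j[q_j-\delta,q_j]$. Every $s\in D$ describes a prior with $p_0(t)\ge\delta$, and $j^*=j$. By (\ref{sandwich}), the map $s\mapsto q+s-Q(s)$ sends $D$ into $D$. Each $Q_j$ is concave in $s$, being the value of a linear program as a function of its right-hand side. It is therefore continuous on the open set of full-support priors. By Brouwer's theorem the map has a fixed point, at which $Q(s)=q$.

For (iii), take $\delta<1/(m+1)$ and $s_j=(1-(m+1)\delta)q_j+j\delta$. Then $p_0(t)\ge\delta$ for all $t$. By (\ref{sandwich}) and $Q_j\le1$, we have $Q(s)\to q$ as $\delta\to0$. Conversely, NWC is preserved under limits, so it holds on the closure of the rationalizable set by (i).

To check NWC, run the procedure of Lemma \ref{greedy} for $J_1,\dots,J_{m+1}$. If it gets stuck, the current set $I$ violates NWC. If it never does, the rankings $\succ_t$ exist. The argument for (iii) used only these rankings, so $q$ is a limit of rationalizable rates and NWC holds. $\square$

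\section{Proofs from Section 8}

\subsection{Proof of Corollary \ref{binary}}

\emph{NIST is equivalent to (\ref{tri}).} With binary menus, (\ref{primal}) for $B=\{a,c\}$ with $a>c$ says that $\nu_B(a\succ c)=q_{ac}$ and that $\nu_B(e\succ f)\le q_{ef}$ whenever $e>f$. Since $a\succ c$ implies $a\succ b$ or $b\succ c$, (\ref{tri}) follows.

Conversely, assume (\ref{tri}) and fix $a>c$. Let $\varphi(a)=0$, let $\varphi(e)=q_{ae}$ for $e<a$, and let $\varphi(e)=1$ for $e>a$. Then $\varphi(f)-\varphi(e)\le q_{ef}$ whenever $e>f$. Draw $t$ uniformly from $(0,1)$. Rank the actions with $\varphi<t$ above the others, and order each of the two groups by $\succ_0$. For $e>f$, we have $e\succ f$ exactly when $\varphi(e)<t\le\varphi(f)$. This has probability at most $q_{ef}$, with equality for the pair $(a,c)$. So (\ref{primal}) holds.

\emph{NWC is equivalent to (\ref{ultra}).} The campaigns for $a$ against $b$ and for $b$ against $c$ cover the campaign for $a$ against $c$, which gives (\ref{ultra}).

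Conversely, assume (\ref{ultra}). No set $I$ is closed, because the sender's worst action in $\bigcup_{i\in I}A_i$ is not a target in $I$. Suppose that $I$ covers the campaign for $a$ against $c$. Start at $a\in T(I)$, and repeatedly move from a target to its rival in some campaign in $I$. The path descends in the sender's ranking and ends in $R(I)\subseteq\{a,c\}$, hence at $c$. Applying (\ref{ultra}) along the path gives $q_{ac}\le\max_{i\in I}q_i$. The first part of the corollary now follows from Theorems \ref{main} and \ref{single}.

\emph{Volume.} Fix the sender's ranking and draw the $q_{ab}$ independently and uniformly. A given triple satisfies (\ref{tri}) with probability $5/6$ and (\ref{ultra}) with probability $2/3$. Take three disjoint groups of $k=\lfloor n/3\rfloor$ actions, each indexed by the integers modulo $k$. No two of the $k^2$ triples $(i,j,i+j)$ share a pair, so the corresponding events are independent. Summing over the $n!$ rankings gives the bounds. $\square$

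\subsection{Proof of Proposition \ref{hard}}

I reduce from \textsc{Partition}, which is NP-complete (Karp, 1972): given positive integers $k_1,\dots,k_r$ with sum $S$, decide whether they can be split into two groups with equal sums.

The actions are $a_1,\dots,a_r,b_1,b_2,c$, with $u(a_i)=4S+i$, $u(b_1)=2$, $u(b_2)=1$, and $u(c)=0$. Let $s_i=k_i/(2S)$. The data are as follows.
\begin{itemize}
\item From $B=\{a_1,\dots,a_r,c\}$, each $a_i$ is chosen with probability $s_i$, and $c$ with probability $1/2$.
\item From $\{b_l,c\}$, for $l=1,2$, action $b_l$ is chosen with probability $1/4+1/(8S)$.
\item From $\{a_i,b_1,b_2\}$, for each $i$, action $b_1$ is chosen for sure.
\end{itemize}

Suppose the data are rationalized, and let $x_i$ be the message that recommends $a_i$ in $B$. If $a_i$ were a best response to $x_i$ in $\{a_i,b_1,b_2\}$, the sender could earn at least $s_iu(a_i)>2$ in that menu, which is impossible. So at $x_i$ some $b_l$ is better than $a_i$, and hence better than $c$. Assign $i$ to one such $l$, and let $I_1,I_2$ be the resulting groups. Merging the messages in $I_l$ sells $b_l$ against $c$, so $\sum_{i\in I_l}s_i\le1/4+1/(8S)$. That is, $2\sum_{i\in I_l}k_i\le S+1/2$. By integrality, each group sums to $S/2$.

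Conversely, let $I_1,I_2$ be an equal split. Take states $0,1,\dots,r$, with $p_0(0)=1/2$ and $p_0(i)=s_i$. Set $v(c,\omega)=0$ and
\[
v(b_l,\omega)=\begin{cases}1,&\omega\in I_l\\-2S,&\text{otherwise,}\end{cases}\qquad
v(a_i,\omega)=\begin{cases}0,&\omega=i\\-2S-1,&\text{otherwise.}\end{cases}
\]
In $B$, action $a_i$ is a best response only when state $i$ is certain, so full revelation is optimal and gives the data. In $\{b_l,c\}$, the sender can pool $I_l$, which has probability $1/4$, with at most $1/(8S)$ of the remaining probability. In $\{a_i,b_1,b_2\}$, action $a_i$ is strictly dominated by the $b_l$ with $i\in I_l$, and $b_1$ is a best response at the prior. So inducing $b_1$ for sure is optimal. $\square$

\end{document}
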